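\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\gate}{\operatorname{gate}}

\title{The Optimal Size of Functional Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Functional Generative Model (FGM) labels each input with a freshly sampled neural network. The Universal Distribution Theorem of Alet et al.\ asserts that wide enough sigmoid FGMs with $l\ge4$ layers approximate conditional distributions in total variation, but it does not bound the width. We prove a sharp version. Consider conditional densities with H\"older smoothness $s$ in a $t$-dimensional input and no smoothness in the output. For $s<t$, the worst-case error of networks of width $k$ and any depth $l\ge4$ has exact order $(lk^2)^{-s/(t-s)}$. For $s>t$, a single finite width reaches every accuracy. The lower bound counts only the random parameters, so an optimal model must randomize a constant fraction of its weights. We also show that one hidden layer is universal for all conditional densities, with no continuity assumption, and that the original statement needs a correction for targets with an atom at zero.
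\end{abstract}

\section{Introduction}

A deterministic sigmoid network has to grow if it is to approximate a general smooth function more and more accurately. It is much less clear how a \emph{random} network has to grow. Each sampled network may be crude, as long as the samples together have the right distribution at every input.

\citet{alet2024} build their Functional Risk Minimization framework on such models. In a \textbf{Functional Generative Model (FGM)}, a label is produced by drawing parameters $\theta\sim\cP$ independently of the input $x$ and returning $y=f_\theta(x)$. Their Universal Distribution Theorem says that, under two continuity assumptions, any joint law of $(x,y)$ is a total variation limit of FGMs on sigmoid networks with at least four layers. It leaves three questions open: 1) which assumptions are needed, 2) how large the network must be, and 3) how many of its parameters must be random.

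The size turns out to have a \textbf{phase transition} when the smoothness $s$ of the target passes the input dimension $t$. Below the threshold, accuracy $\epsilon$ costs $\epsilon^{1-t/s}$ parameters, up to constants. This is smaller by a factor $\epsilon$ than the number of grid cells needed to resolve the target. Above the threshold, the cost does not depend on $\epsilon$.

This paper contributes three results:
\begin{enumerate}
\item We prove universality with one hidden layer for all conditional densities. We give a counterexample to the original statement, and identify exactly when its conclusion holds for scalar outputs and uniform inputs (Theorems~\ref{thm:universal} and~\ref{thm:singular}).
\item We determine the optimal error up to constants, jointly in width and depth, for every smoothness $s\ne t$ and every depth $l\ge4$ (Theorem~\ref{thm:main}). This is the main result.
\item We prove a lower bound that depends only on the number of random parameters, and holds for a broad class of architectures with unbounded weights (Theorem~\ref{thm:lower}).
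\end{enumerate}

\section{Background and related work}

\subsection{Random networks and total variation}

\paragraph{Networks} Let $\cX=[0,1]^t$, $\cY=[0,1]^m$ and $\sigma(u)=1/(1+e^{-u})$. The class $\cF^{k,l}$ consists of the maps
\[
f_\theta=A_l\circ\sigma\circ A_{l-1}\circ\dots\circ\sigma\circ A_1:\cX\to\bR^m
\]
with affine $A_i$ and $k$ neurons in each of the $l-1$ hidden layers. It has $(t+1)k+(l-2)k(k+1)+m(k+1)$ parameters, which is of order $lk^2$ for $l\ge3$. We write $|\cdot|$ for the maximum norm of a vector and $\vol$ for Lebesgue measure.

\paragraph{Functional generative models} Given a Borel probability measure $\cP$ on the parameters, let $p_\cP(\cdot|x)$ be the law of $f_\theta(x)$ for $\theta\sim\cP$. An FGM is a joint law $p(dx,dy)=\mu(dx)p_\cP(dy|x)$ on $\cX\times\bR^m$. We compare it with a target $q$ by $\TV[p,q]=\sup_E|p(E)-q(E)|$, over all Borel sets $E$. We always take $\mu$ to be the input marginal of $q$. By the triangle inequality, any other choice would reduce the distance by at most a factor of two.

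\paragraph{The Universal Distribution Theorem} Theorem~1 of \citet{alet2024} assumes that $l\ge4$ and that, for every Borel $b\subset\cY$,
\begin{equation}\label{eq:old}
x\mapsto q(Y\in b\,|\,X=x)\quad\text{and}\quad\alpha\mapsto q((1+\alpha)Y\in b\,|\,X=x)\quad\text{are continuous.}
\end{equation}
Its conclusion is that for each $\epsilon>0$, some FGM on some $\cF^{k,l}$ is within $\epsilon$ of $q$. We read \eqref{eq:old} for $\alpha>-1$, since continuity at $\alpha=-1$ would force $Y=0$. The proof assigns one neuron with random outgoing weights to each cell of a grid. For smoothness $s\le1$, this construction gives an error bound of order $k^{-s/t}$.

\subsection{Related work}

Many universality results for stochastic networks feed a noise vector to a deterministic network. \citet{sharma2023} show that $m$ random biases suffice when the target has a continuous generator and the network may grow with the target. \citet{zhou2023} prove consistency of a conditional sampler in total variation. \citet{chai2026} obtain statistical rates in an $L^2$ distance between conditional distribution functions, assuming a regular conditional quantile function. Our bounds are in total variation, are uniform in $x$, and need no regularity or positivity of the density in $y$.

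For binary inputs and outputs, \citet{montufar2015} and \citet{merkh2019} bound the size of universal networks with independently sampled units. FGMs allow arbitrary dependence between the weights, and their inputs are continuous. The representation of Markov kernels by continuous or smooth random maps is studied by \citet{jost2012}, among others. We ask for random maps from a family with a prescribed number of parameters. Our target class extends the total variation smoothness used by \citet{li2021} in conditional density estimation. We know of no earlier matching bounds on the size of FGMs, and no earlier universality theorem for FGMs of fixed size.

The proofs borrow several tools. Thresholding and dyadic rings come from nonlinear approximation \citep{devore1998,cohen1999}. Labeling a point by the first random set that covers it is the rounding scheme of \citet{kleinberg2002}. We analyze it with the $\epsilon$-net argument of \citet{haussler1987} and the linearization used in range searching \citep{agarwal1994}. The networks use the finite differences of \citet{mhaskar1996} and row--column tables as in work on memorization \citep{huang2003,yun2019}. The lower bound starts from a dimension count in the spirit of \citet{sontag1997}.

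\section{Universality: which targets can be reached}

\paragraph{Densities need one hidden layer and no continuity} The following is proved in Appendix~\ref{app:universal}.

\begin{theorem}[\textbf{Shallow Universality Theorem}]\label{thm:universal}
Let $l\ge2$. Let $q$ be a probability measure on $\cX\times\cY$, with any input marginal, whose conditional laws have Lebesgue densities. For every $\epsilon>0$ there are $k$ and an FGM $p$ on $\cF^{k,l}$ with $\TV[p,q]<\epsilon$.
\end{theorem}

\paragraph{Singular mass is an obstruction} The density assumption cannot simply be replaced by \eqref{eq:old}. Take $X$ uniform and
\[
q(\cdot|x)=x_1\delta_0+(1-x_1)\,\mathrm{Unif}(\cY).
\]
This target satisfies \eqref{eq:old}, because dilations fix the origin. A sigmoid network is real analytic, so it vanishes either everywhere or on a null set. Every FGM therefore gives the same probability to $\{x_1>\frac12,\,y=0\}$ and $\{x_1<\frac12,\,y=0\}$. The target gives them $3/8$ and $1/8$. Hence $\TV[p,q]\ge1/8$ at every width and depth, and the original theorem fails as stated for the logistic sigmoid.

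For scalar outputs, Appendix~\ref{app:singular} proves that varying singular mass is the only obstruction.

\begin{theorem}[\textbf{Singular Part Theorem}]\label{thm:singular}
Let $m=1$ and $l\ge2$, and let $X$ be uniform under $q$. Suppose that all $q(\cdot|x)$ are absolutely continuous with respect to one probability measure $\nu$. Then $q$ is a total variation limit of FGMs on the classes $\cF^{k,l}$, $k\ge1$, if and only if the Lebesgue-singular part of $q(\cdot|x)$ is the same measure for almost every $x$.
\end{theorem}

The first condition in \eqref{eq:old} provides such a $\nu$, namely $\sum_{i\ge1}2^{-i}q(\cdot|x^{(i)})$ for a dense sequence $x^{(i)}$. So for scalar outputs and uniform inputs, Theorem~\ref{thm:singular} decides every case of the original statement.

\section{Optimal size: how large the network must be}

\subsection{The optimal error}

For $s,L>0$, let $\cH^s(L)$ be the set of families $(q(\cdot|x))_{x\in\cX}$ of probability densities on $\cY$ with the following property. For each $x_0\in\cX$ there is a polynomial $T_{x_0}$ in $x$, of degree less than $s$ and with coefficients in $L^1(\cY)$, such that
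\begin{equation}\label{eq:holder}
\|q(\cdot|x)-T_{x_0}(x)\|_{L^1(\cY)}\le L|x-x_0|^s\qquad\text{for all }x\in\cX.
\end{equation}
For $s\le1$ this is H\"older continuity in total variation. In general it is the Taylor estimate satisfied by a $C^s$ map from $\cX$ to $L^1(\cY)$. The densities may vanish, be unbounded, or have any number of modes. Define
\[
\cE(k,l)=\sup_{q\in\cH^s(L)}\ \inf_{\cP}\ \sup_{x\in\cX}\ \TV\big[p_\cP(\cdot|x),q(\cdot|x)\big],
\]
where $\cP$ ranges over the laws on the parameters of $\cF^{k,l}$.

\begin{theorem}[\textbf{Optimal Size Theorem}]\label{thm:main}
There are $k_0,c,C>0$, depending only on $t,m,s,L$, such that the following hold for all $l\ge4$ and $k\ge k_0$.
\begin{enumerate}
\item If $s<t$, then
\[
c\,(lk^2)^{-s/(t-s)}\le\cE(k,l)\le C\,(lk^2)^{-s/(t-s)}.
\]
\item If $s=t$, then $\cE(k,l)\le C\exp(-c\sqrt{lk})$.
\item If $s>t$, then $\cE(k,l)=0$.
\end{enumerate}
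\end{theorem}

The upper bounds are uniform in $x$, so they bound the joint distance $\TV[p,q]$ for every input marginal. The lower bound already holds for the joint distance with uniform inputs. Part~3 exchanges the quantifiers of the original theorem: the width is fixed before the target in $\cH^s(L)$ and before the accuracy, and only $\cP$ changes. Parts~1 and~2 also give universality at fixed width as the depth grows.

\paragraph{Where the exponent comes from} Accuracy $\epsilon$ requires resolving about $\epsilon^{-t/s}$ cells. However, the correction on a finest cell has mass about $\epsilon$, so a sampled network should need to treat only an $\epsilon$-fraction of the cells. Appendix~\ref{app:upper} turns this count into a proof by overcoming two difficulties. First, the corrections are signed, while probabilities must be nonnegative (Lemma~\ref{lem:positive}). Second, the count controls an average size, while every sample must fit in the same architecture (Lemma~\ref{lem:round}). Neither lemma loses a logarithmic factor.

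\subsection{How many parameters must be random}

Call an architecture $f:\bR^W\times\cX\to\bR^m$ \emph{tame} if it is continuous and definable in an o-minimal expansion of the real field. The real field with exponentiation is o-minimal \citep{wilkie1996}, so every finite network with sigmoid, tanh or ReLU units is tame. Say that $\cP$ has \emph{at most $d$ random parameters} if it is carried by an affine subspace of dimension at most $d$. The subspace may depend on the target.

\begin{theorem}[\textbf{Noise Dimension Theorem}]\label{thm:lower}
Let $s<t$. There is $c=c(t,s,L)>0$ with the following property. For every tame architecture and every $d\ge1$, there is $q\in\cH^s(L)$ such that, with uniform inputs, every FGM $p$ with at most $d$ random parameters satisfies
\[
\TV[p,q]\ge c\,d^{-s/(t-s)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $d=W$ gives the lower bound in Theorem~\ref{thm:main}. Since $c$ does not depend on $W$, there are two further consequences.

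\paragraph{Optimal models randomize a constant fraction of their weights} Error $O(W^{-s/(t-s)})$ on all of $\cH^s(L)$ requires $d=\Omega(W)$. If only the last layer is random, as in the construction of \citet{alet2024}, then $d\le m(k+1)$ and the worst-case error is $\Omega(k^{-s/(t-s)})$ at every depth. With all layers random, it is $O(k^{-2s/(t-s)})$ already for $l=4$.

\paragraph{Noise of fixed dimension admits no uniform rate} If $d$ is bounded, as with additive output noise or a latent vector of fixed length, the worst-case error stays bounded away from zero however large the network is. This is compatible with \citet{sharma2023}, where the size of the network is chosen after the target.

\section{Conclusion}

For targets of smoothness $s<t$, an FGM of depth at least four needs $\Theta(\epsilon^{1-t/s})$ parameters to reach total variation error $\epsilon$, and at this size a constant fraction of them must be random. For $s>t$, one finite architecture suffices for all accuracies.

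These are statements about expressivity. As in the original theorem, the weights are unbounded and $\cP$ is unrestricted. The description of $\cP$ grows with the accuracy even when the network does not, and we make no claim about learning it. Our constants are large. We have not determined the exact order at $s=t$, or the optimal rates for $l=2$ and $l=3$.

\appendix

\section{Proof of the Shallow Universality Theorem}\label{app:universal}

Let $\mu$ be the input marginal. The probability densities form a separable subset of $L^1(\cY)$. Assign to each $x$ the first member of a dense sequence that is close to $q(\cdot|x)$, and merge all but finitely many of the resulting classes. This changes $q$ arbitrarily little in total variation. We may thus assume that $q(\cdot|x)=q_j$ for $x\in B_j$, where $B_1,\dots,B_N$ is a Borel partition of $\cX$.

Networks with one hidden layer are dense in $C(\cX)$ \citep{cybenko1989}. The same holds for $l$ layers, since $\frac4\delta(\sigma(\delta u)-\frac12)\to u$ locally uniformly as $\delta\to0$. As $C(\cX)$ is dense in $L^1(\mu)$, there are scalar $l$-layer networks $h_{j,n}\to\one_{B_j}$, $\mu$-almost everywhere. Draw independent $Y_j\sim q_j$ and put
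\[
f_n(x)=\sum_{j=1}^Nh_{j,n}(x)Y_j.
\]
This is an $l$-layer network with a random last layer.

Fix a point $x\in B_j$ of convergence, and condition on $(Y_i)_{i\ne j}$. Then $f_n(x)=a_nY_j+b_n$ with $a_n\to1$ and $b_n\to0$. Translations and dilations act continuously on $L^1(\bR^m)$, so this conditional law tends to $q_j$ in total variation. Dominated convergence, first in $(Y_i)_{i\ne j}$ and then in $x$, completes the proof. \qed

\section{Proof of the Singular Part Theorem}\label{app:singular}

Let $S\subset\bR$ be a null Borel set carrying the singular part of $\nu$. The singular part of $q(\cdot|x)$ is then its restriction to $S$. A nonconstant analytic function $f$ has nonzero gradient almost everywhere. Near each such point $f$ can be used as a coordinate, so $f^{-1}(S)$ is null. Thus only constant networks contribute to an FGM $p$ on $\cX\times S$, and
\[
p(A\times B)=\vol(A)\,p(\cX\times B)\qquad\text{for Borel }A\subset\cX,\ B\subset S.
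\]
This identity passes to total variation limits. For $q$, it says that the restriction to $\cX\times S$ is a product measure with first factor $\vol$. This proves necessity.

Conversely, suppose that $q(\cdot|x)=w\nu_0+(1-w)q'(\cdot|x)$ almost everywhere, where $w\in[0,1]$, $\nu_0$ is a fixed probability measure, and $q'$ has densities. With probability $w$, use a constant network with value drawn from $\nu_0$. Otherwise use the FGM that Theorem~\ref{thm:universal} provides for $q'$. \qed

\section{Proof of the Optimal Size Theorem}\label{app:upper}

The lower bound follows from Theorem~\ref{thm:lower}, so we prove the upper bounds. We first construct a random piecewise constant function with nearly the right law at every input, and then realize it by networks.

A dyadic cube of level $j$ is a set $2^{-j}(i+[0,1)^t)\subset[0,1)^t$ with $i\in\mathbb Z^t$. We write $j(Q)$ for the level of $Q$. A function has \emph{complexity at most $\kappa$} on a set if it is determined there by $\kappa$ bits $\one\{P_1>0\},\dots,\one\{P_\kappa>0\}$, where the $P_i$ are polynomials of degree at most $\kappa$. The complexity of a set is that of its indicator. Unless stated otherwise, constants depend only on $t,m,s,L$.

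\subsection{From signed expansions to positive combinations of sets}

\begin{lemma}\label{lem:positive}
Let $Q_0$ be a dyadic cube of level $j_0$, and let $g=\sum_Q\one_Q\Delta_Q$. Here $Q$ ranges over the dyadic subcubes of $Q_0$ of levels $j_0,\dots,J$, and each $\Delta_Q$ is a polynomial of degree less than $s$. Put $a_Q=\sup_Q|\Delta_Q|$, and let $\omega_j>0$ satisfy $\sum_{j=j_0}^J1/\omega_j\le1$. For every $\eta>0$ there are finitely many sets $A_i\subset Q_0$ of complexity at most $\max(4t+2,\lceil s\rceil)$, and weights $w_i>0$, such that
\[
\sup_{Q_0}\Big|g_+-\sum_iw_i\one_{A_i}\Big|\le\eta,\qquad \sum_iw_i\le48\cdot2^t\sum_Q\omega_{j(Q)}a_Q .
\]
\end{lemma}

\begin{proof}
For $\lambda\in2^{\mathbb Z}$, set
\[
\cM_\lambda=\{Q:\omega_{j(Q)}a_Q>\lambda\},\qquad g_\lambda=\sum_{Q\in\cM_\lambda}\one_Q\Delta_Q,\qquad h_\lambda=(g_\lambda-3\lambda)_+ .
\]
A point lies in one cube per level, so $|g-g_\lambda|\le\sum_j\lambda/\omega_j\le\lambda$. It follows that
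\begin{equation}\label{eq:monotone}
0\le(g_\lambda-3\lambda)-(g_{2\lambda}-6\lambda)\le6\lambda,\qquad 0\le g_+-h_\lambda\le4\lambda .
\end{equation}
In particular $0\le h_\lambda-h_{2\lambda}\le6\lambda$, and this difference vanishes if $\cM_\lambda$ is empty. Fix $\lambda_0\in2^{\mathbb Z}$ with $\lambda_0\le\eta/8$. It suffices to approximate the finite sum $h_{\lambda_0}=\sum_{\lambda\ge\lambda_0}(h_\lambda-h_{2\lambda})$ within $\eta/2$.

Suppose that $\cM_\lambda$ is nonempty. Close $\cM_\lambda\cup\{Q_0\}$ under least common ancestors in the dyadic tree. The resulting family $\mathcal T$ has at most $4\#\cM_\lambda$ members. If $Q'$ is a child of a member of $\mathcal T$, the members of $\mathcal T$ contained in $Q'$ have a unique maximal element $Q''$, unless there are none, in which case we put $Q''=\emptyset$. The \emph{rings} $Q'\setminus Q''$ partition $Q_0$, as one sees by considering the smallest member of $\mathcal T$ containing a given point. There are at most $2^{t+2}\#\cM_\lambda$ rings. Each is contained in or disjoint from every cube of $\cM_\lambda\supset\cM_{2\lambda}$.

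On a ring $R$, the functions $g_\lambda-3\lambda$ and $g_{2\lambda}-6\lambda$ are therefore polynomials $P$ and $P'$, with $P\ge P'$ on $R$ by \eqref{eq:monotone}. Hence $h_\lambda-h_{2\lambda}=\min(P,P-P')_+$ on $R$. For $T\ge0$, its superlevel set in $R$ is
\[
R\cap\{P>T\}\cap\{P-P'>T\},
\]
which has the stated complexity. Take these sets for $T=6\lambda i/n$, $i=1,\dots,n$, each with weight $6\lambda/n$. Their weighted sum approximates $h_\lambda-h_{2\lambda}$ on $R$ within $6\lambda/n$, and their total weight is $6\lambda$. A large $n$ gives the required accuracy. The overall weight is at most $6\cdot2^{t+2}\sum_\lambda\lambda\,\#\cM_\lambda$, and
\[
\sum_\lambda\lambda\,\#\cM_\lambda=\sum_Q\ \sum_{\lambda<\omega_{j(Q)}a_Q}\lambda\le2\sum_Q\omega_{j(Q)}a_Q.\qedhere
\]
\end{proof}

\subsection{From weighted sets to random functions of bounded complexity}

The next lemma is a standard consequence of linearization.

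\begin{lemma}\label{lem:cells}
For all $t,\kappa$ there are positive integers $\kappa',C$ with the following property. Given $n\ge1$ sets of complexity at most $\kappa$, one can partition $[0,1)^t$ into at most $\Gamma(n)=Cn^C$ cells of complexity at most $\kappa'$, each contained in or disjoint from every given set.
\end{lemma}

\begin{proof}
Let $\Phi:[0,1)^t\to[0,1]^M$ list the nonconstant monomials of degree at most $\kappa$. The at most $\kappa n$ defining polynomials are affine functions of $\Phi(x)$. The zero hyperplanes of the nonconstant ones cut $[0,1]^M$ into a polytopal complex with $v\le(\kappa n+2M)^M$ vertices. Triangulate this complex without new vertices. The relative interiors of its simplices partition $[0,1]^M$, and there are at most $(v+1)^{M+1}$ of them. Each affine function has constant sign on each of these sets. Each set is described by at most $M+1$ affine equations and strict inequalities. Their preimages under $\Phi$ are the required cells, with $\kappa'=\max(\kappa,2M+2)$.
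\end{proof}

\begin{lemma}\label{lem:round}
For all $t,\kappa,B$ there is $K$ with the following property. Let $A_i$ be finitely many subsets of a dyadic cube $Q_0$, of complexity at most $\kappa$, with labels $y_i$ and weights $w_i>0$. Suppose that $\sum_iw_i\le B$ and that $w(x):=\sum_iw_i\one_{A_i}(x)\ge\frac12$ on $Q_0$. Then there is a random function $G$ with finitely many realizations, all of complexity at most $K$ on $Q_0$, such that
\begin{equation}\label{eq:marginal}
\bP[G(x)=y]=\frac1{w(x)}\sum_{i:y_i=y}w_i\one_{A_i}(x)\qquad\text{for all }x\in Q_0\text{ and all }y.
\end{equation}
\end{lemma}

The bound $K$ does not depend on the number of sets or labels, and \eqref{eq:marginal} is exact.

\begin{proof}
\emph{Step 1: the right marginals.} Draw indices $I_1,I_2,\dots$ independently, with probabilities proportional to $w_i$. Let $G_0(x)$ be the label of the first drawn set that contains $x$. Then $G_0$ satisfies \eqref{eq:marginal}. Let $\tau$ be the first time at which the drawn sets cover $Q_0$. If $\tau\le n$, then $G_0$ has complexity at most $\kappa n$.

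\emph{Step 2: large complexity is rare.} Each draw covers a given point with probability at least $\beta=1/(2B)$. We claim that
\begin{equation}\label{eq:tail}
\bP[\tau>n]\le2\,\Gamma(2n)\,2^{-\beta n/2}\qquad\text{whenever }\beta n\ge8 .
\end{equation}
Let $E$ be the event that some point of $Q_0$ lies in none of the first $n$ sets and in at least $\beta n/2$ of the next $n$. Given the first $n$ draws and a point that they miss, Chebyshev's inequality shows that $E$ has conditional probability at least $1-4/(\beta n)\ge\frac12$. So $\bP[E]\ge\frac12\bP[\tau>n]$. Now fix all $2n$ draws, and swap draws $i$ and $n+i$ with probability $\frac12$, independently for $i\le n$. This operation preserves their joint law. By Lemma~\ref{lem:cells}, points have at most $\Gamma(2n)$ membership patterns. Each pattern witnesses $E$ after the swaps with probability at most $2^{-\beta n/2}$. This proves \eqref{eq:tail}.

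Since $\Gamma$ is a polynomial, there is $n_0=n_0(t,\kappa,B)$ such that
\[
\bE\big[\Gamma(\tau)\one\{\tau>n_0\}\big]\le\tfrac12 .
\]
In particular $\bP[\tau\le n_0]\ge\frac12$.

\emph{Step 3: spreading the complex samples over the simple ones.} Let $H$ be independent of the draws, with the law of $G_0$ conditioned on $\tau\le n_0$. When $\tau>n_0$, Lemma~\ref{lem:cells} partitions $Q_0$ into cells $R_1,\dots,R_{\Gamma(\tau)}$ on which $G_0$ is constant. We let the nonempty cells depend only on the set $\{I_1,\dots,I_\tau\}$, and pad the list with empty cells. Let $H_i$ equal $G_0$ on $R_i$ and $H$ elsewhere. Both $H$ and $H_i$ have complexity at most $K=\kappa n_0+\kappa'$, and they range over a finite family of functions. Every $x$ lies in exactly one cell, so
\begin{equation}\label{eq:swap}
\sum_{i=1}^{\Gamma(\tau)}\delta_{H_i(x)}=\delta_{G_0(x)}+(\Gamma(\tau)-1)\,\delta_{H(x)} .
\end{equation}
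Define a measure on functions by
\[
\Big(\bP[\tau\le n_0]-\bE\big[(\Gamma(\tau)-1)\one\{\tau>n_0\}\big]\Big)\Law(H)
+\bE\Big[\one\{\tau>n_0\}\sum_{i=1}^{\Gamma(\tau)}\delta_{H_i}\Big].
\]
It is nonnegative by the choice of $n_0$. By \eqref{eq:swap} and the independence of $H$, its image under evaluation at $x$ is
\[
\bP[\tau\le n_0]\Law(H(x))+\bE\big[\one\{\tau>n_0\}\delta_{G_0(x)}\big]=\Law(G_0(x)).
\]
It is therefore a probability measure, and we take it as the law of $G$.
\end{proof}

\subsection{Smooth targets on a coarse grid}

Fix $q\in\cH^s(L)$ and a bin width $h$ with $1/h\in\mathbb N$. For $y\in\cY_h=\{0,h,\dots,1-h\}^m$, let $\pi_y(x)$ be the probability of the bin $y+[0,h)^m$ under $q(\cdot|x)$.

\begin{lemma}\label{lem:grid}
There are $K,C$, depending only on $t,s,L$, with the following property. Let $j_0\ge0$ and $V=2^{j_0t}$, with $j_0=0$ if $s>t$. There is a random function $G:[0,1)^t\to\cY_h$ with finitely many realizations, each of complexity at most $K$ on every cube of level $j_0$, such that
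\[
\sup_x\TV[\Law(G(x)),\pi(x)]\le e_V:=
\begin{cases}
CV^{-s/(t-s)}&\text{if }s<t,\\
C2^{-\sqrt V}&\text{if }s=t,\\
\text{any prescribed positive number}&\text{if }s>t.
\end{cases}
\]
\end{lemma}

\begin{proof}
We construct $G$ separately on each cube $Q_0$ of level $j_0$, and sample the pieces independently. For a dyadic cube $Q$, take the polynomial in \eqref{eq:holder} at a corner of $Q$ and integrate it over the bins. This gives real polynomials $P_{Q,y}$ of degree less than $s$ with
\begin{equation}\label{eq:local}
\sum_y|\pi_y(x)-P_{Q,y}(x)|\le L2^{-j(Q)s}\qquad(x\in Q).
\end{equation}
Let $\Delta_{Q_0,y}=P_{Q_0,y}$. For a smaller cube $Q$ with parent $Q^+$, let $\Delta_{Q,y}=P_{Q,y}-P_{Q^+,y}$. Put $a_{Q,y}=\sup_Q|\Delta_{Q,y}|$. Lagrange interpolation on a fixed grid, rescaled to $Q$, shows that $\sum_y\sup_Q|R_y|\le C(t,s)\sup_Q\sum_y|R_y|$ for any polynomials $R_y$ of degree less than $s$. With \eqref{eq:local}, this gives
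\[
\sum_ya_{Q_0,y}\le C,\qquad\sum_ya_{Q,y}\le C2^{-j(Q)s}\quad(Q\subsetneq Q_0).
\]

We choose a last level $J$ and weights $\omega_j$ as follows, with $\omega_{j_0}=2$ in every case:
\[
\begin{array}{c|c|c}
&J&\omega_j\ \ (j_0<j\le J)\\\hline
s<t&\lfloor j_0t/(t-s)\rfloor&4(J-j+1)^2\\
s=t&j_0+\lfloor\sqrt V\rfloor&2\lfloor\sqrt V\rfloor\\
s>t&\text{arbitrarily large}&2(j+1)^2
\end{array}
\]
In each case $\sum_j1/\omega_j\le1$. Moreover, summing over the subcubes of $Q_0$ up to level $J$,
\begin{equation}\label{eq:budget}
\sum_y\sum_Q\omega_{j(Q)}a_{Q,y}\le C+C\sum_{j=j_0+1}^J\omega_j2^{(j-j_0)t-js}\le C'.
\end{equation}
Indeed, the factor $2^{(j-j_0)t-js}$ is at most $2^{-(J-j)(t-s)}$ in the first case, equals $1/V$ in the second, and equals $2^{-j(s-t)}$ in the third.

Put $e=2L2^{-Js}$. By the choice of $J$, it suffices to achieve error $2e$. If $e>\frac12$, a constant $G$ does so. Assume that $e\le\frac12$. The sum $g_y=\sum_Q\one_Q\Delta_{Q,y}$ equals $P_{Q,y}$ on each cube $Q$ of level $J$. As $\pi_y\ge0$, \eqref{eq:local} gives $\sum_y|(g_y)_+-\pi_y|\le e/2$. Apply Lemma~\ref{lem:positive} to each $g_y$ with $\eta=e/(2\#\cY_h)$, and label the resulting sets by $y$. Their weighted sums $u_y$ satisfy $\sum_y|u_y-\pi_y|\le e$. Hence $w=\sum_yu_y$ satisfies $|w-1|\le e\le\frac12$. The total weight of all the sets is bounded by \eqref{eq:budget}.

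Lemma~\ref{lem:round} now gives $G$ with $\bP[G(x)=y]=u_y(x)/w(x)$, and with $K$ depending only on $t,s,L$. Finally, $\sum_y|u_y/w-\pi_y|\le|1-w|+e\le2e$.
\end{proof}

\subsection{Realizing the samples by networks}

Let $\overline{\cF}{}^{k,l}$ be the closure of $\cF^{k,l}$ under convergence in measure on $[0,1)^t$.

\begin{lemma}\label{lem:network}
For positive integers $K,A$ there is $C_0=C_0(t,m,K,A)$ with the following property. Let $g:[0,1)^t\to\bR^m$ have complexity at most $K$ on each of the $V=2^{j_0t}$ cubes of level $j_0$.
\begin{enumerate}
\item[(a)] If $l\ge4$ and $k\ge C_0V$, then $g\in\overline{\cF}{}^{k,l}$.
\item[(b)] If $l\ge4$, $j_0$ is even and $k^2\ge C_0V$, then some member of $\overline{\cF}{}^{k,l}$ equals $g$ outside a set of volume at most $C_0V^{-A}$.
\item[(c)] If $l\ge9$, $k\ge C_0$ and $lk^2\ge C_0V$, then $g\in\overline{\cF}{}^{k,l}$.
\end{enumerate}
\end{lemma}

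\begin{proof}
Constants in this proof depend only on $t,m,K,A$. Say that a layer of $k$ neurons \emph{computes} a map if, at the inputs that occur, the map is a pointwise limit of networks with one hidden layer of width $k$. A composition of $l-1$ such maps belongs to $\overline{\cF}{}^{k,l}$. To see this, merge adjacent affine maps and take the limits one layer at a time, starting from the input. At each stage the later layers are still continuous, so the composition converges pointwise. We use three operations, which can be run in parallel. All limits are for $\delta\downarrow0$.
\begin{itemize}
\item \emph{Steps.} One neuron computes $\one\{u>0\}=\lim\sigma(u/\delta^2-1/\delta)$, and hence also $\one\{u\ge0\}=1-\one\{-u>0\}$.
\item \emph{Gates.} For $v\in\bR$ and $z\in\{0,1,2,\dots\}$, two neurons compute
\[
\gate(v,z):=v\,\one\{z=0\}=\lim\tfrac4\delta\big(\sigma(\delta v-z/\delta)-\sigma(-z/\delta)\big).
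\]
We apply gates to vectors $v$ coordinatewise.
\item \emph{Polynomials} \citep{mhaskar1996}. The $(R+1)^n$ neurons $\sigma(b+\delta\,i\cdot u)$, $i\in\{0,\dots,R\}^n$, simultaneously compute any number of polynomials of degree at most $R$ in each of $u_1,\dots,u_n$. Here $b$ is a point at which no derivative of $\sigma$ vanishes; it exists because $\sigma$ is analytic and not a polynomial. Indeed, the mixed difference quotient of order $i$ of $w\mapsto\sigma(b+w\cdot u)$ at $w=0$ tends to $\sigma^{(i_1+\dots+i_n)}(b)\,u^i$. In particular, two neurons copy a number to the next layer.
\end{itemize}
Surplus layers will simply copy the output.

\emph{Three hidden layers.} Write $2^{j_0}=nr$, with $n=1$ in case (a) and $n=r$ in case (b). Index the cubes of level $j_0$ as $Q_{\alpha,\gamma}$, with lower corner
\[
x^{\alpha,\gamma}=\frac\alpha n+\frac\gamma{nr},\qquad\alpha\in\{0,\dots,n-1\}^t,\quad\gamma\in\{0,\dots,r-1\}^t.
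\]
Let $\alpha(x),\gamma(x)$ be the indices of the cube containing $x$. On $Q_{\alpha,\gamma}$ we have $g(x)=v_{\alpha,\gamma,e}$, where $e\in\{0,1\}^K$ lists the bits $\one\{P_{\alpha,\gamma,i}(x)>0\}$. Set unused entries of $v$ to zero. Replacing zero polynomials by $-1$ and rescaling, we may assume that $\sup_{Q_{\alpha,\gamma}}|P_{\alpha,\gamma,i}|=1$.

Let $R_{\gamma,i}$ be polynomials of degree at most $Cn$ in each variable, to be chosen below. Consider the following layers.
\begin{enumerate}
\item Compute $x$, all $R_{\gamma,i}(x)$, and the steps $\one\{nx_\nu\ge j\}$ for $\nu\le t$ and $1\le j<n$. Each $\alpha_\nu(x)$ and each $\one\{\alpha_\nu(x)=j\}$ is affine in these steps.
\item Compute the indicators $\one\{\alpha(x)=\alpha\}=\one\{\sum_\nu\one\{\alpha_\nu(x)=\alpha_\nu\}\ge t\}$, the bits $e_{\gamma,i}(x)=\one\{R_{\gamma,i}(x)>0\}$, and the steps $\one\{nrx_\nu-r\alpha_\nu(x)\ge j\}$ for $1\le j<r$. For each $\gamma$ and $e$, the mismatch count
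\[
z_{\gamma,e}(x)=\#\{\nu:\gamma_\nu(x)\ne\gamma_\nu\}+\#\{i:e_{\gamma,i}(x)\ne e_i\}
\]
is affine in these outputs.
\item Output $\sum_{\gamma,e}\gate\big(\sum_\alpha v_{\alpha,\gamma,e}\one\{\alpha(x)=\alpha\},\,z_{\gamma,e}(x)\big)$.
\end{enumerate}
Since $n\le r$, the width is at most $Cr^t$. Exactly one mismatch count is zero. The output equals $g(x)$ at every $x\in Q_{\alpha,\gamma}$ where $R_{\gamma,i}$ and $P_{\alpha,\gamma,i}$ have the same sign for all $i$. In case (a), take $R_{\gamma,i}=P_{0,\gamma,i}$. As $r^t=V$, this proves (a).

In case (b) we have $r^t=\sqrt V$, and one polynomial must serve $n^t$ cubes. The function $d(u)=\frac1n\sum_{j=0}^{n-1}\cos(2\pi ju)$ satisfies $|d'|\le\pi n$, and $d(a/n)=\one\{a=0\}$ for integers $|a|<n$. Let $\tilde d$ be its Taylor polynomial of degree $40n-1$ at zero. On $[-1,1]$,
\[
|d-\tilde d|\le\frac{(2\pi n)^{40n}}{(40n)!}\le2^{-40n}\le\frac1n .
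\]
Thus $|\tilde d(a/n+u)-\one\{a=0\}|\le5/n$ for $|a|<n$ and $0\le u\le n^{-2}$. Put $D=t+2K+2tAK$ and $\psi=1-(1-\tilde d^{\,D})^D$. Then $\psi$ has degree at most $40D^2n$, and $|\psi(a/n+u)-\one\{a=0\}|\le Cn^{-D}$ for the same $a$ and $u$. Define
\[
R_{\gamma,i}(x)=\sum_\alpha P_{\alpha,\gamma,i}(x)\prod_{\nu=1}^t\psi(x_\nu-x^{\alpha,\gamma}_\nu).
\]
Each $P_{\alpha,\gamma,i}$ has degree at most $K$ and is bounded by $1$ on a cube of side $n^{-2}$, so it is bounded by $Cn^{2K}$ on $\cX$. Therefore
\[
|R_{\gamma,i}-P_{\alpha,\gamma,i}|\le Cn^{t+2K-D}=CV^{-AK}\qquad\text{on }Q_{\alpha,\gamma}.
\]
The multivariate Remez inequality \citep{brudnyi1973} states that a nonzero polynomial $P$ of degree at most $K$ on a cube $Q\subset\bR^t$ satisfies
\[
\vol\{x\in Q:|P(x)|\le\eta\sup\nolimits_Q|P|\}\le4t\,\eta^{1/K}\vol(Q)\qquad(\eta>0).
\]
Summing over the cubes and over $i\le K$, all the signs agree outside a set of volume $CV^{-A}$. This proves (b).

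\emph{Deep networks.} Let $b\ge2$ be a power of two and $u\ge1$ an integer, with $V\le ub^2$. We compute $g$ with $4u+4$ hidden layers of width at most $C_1b$, copying quantities forward as needed.

Given $\lfloor2^jx_\nu\rfloor$, one layer with fewer than $b$ steps gives $\lfloor2^{j'}x_\nu\rfloor$ for any integer $j'\in[j,j+\log_2b]$. Since $2^{j_0}\le ub^2\le b^{u+1}$, the first $u+1$ layers give the number $I\in\{0,\dots,V-1\}$ of the cube containing $x$. Let $\Theta_I$ be the vector, of bounded length, that lists the coefficients of the $K$ polynomials and the $2^K$ values of $g$ on that cube. Put $\Theta_I=0$ for $I\ge V$.

For each $a=0,\dots,u-1$ we use three layers. The first computes
\[
\iota_i=\one\{ab^2+ib\le I<ab^2+(i+1)b\},\qquad0\le i<b.
\]
The second computes $\iota'_j=\one\{I-ab^2-b\sum_ii\,\iota_i=j\}$ for $0\le j<b$. Both are differences of steps. The third adds
\[
\sum_j\gate\Big(\sum_i\iota_i\Theta_{ab^2+ib+j},\,1-\iota'_j\Big)
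\]
to a running total. This term is $\Theta_I$ if $ab^2\le I<(a+1)b^2$, and zero otherwise. After $3u$ layers, the total is $\Theta_I$.

Three more layers of bounded width finish the computation. They evaluate the $K$ polynomials, which are fixed polynomials in $(x,\Theta_I)$, take their bits, and select the value with gates on the mismatch counts.

For $l\ge9$, take $u=\lfloor(l-5)/4\rfloor\ge l/12$, and let $b$ be the largest power of two with $C_1b\le k$. If $k\ge2C_1$, then $b\ge2$ and $ub^2\ge lk^2/(48C_1^2)$. This proves (c).
\end{proof}

\subsection{From convergence in measure to total variation}

Let $s'=\min(s,1)$. By \eqref{eq:holder}, $\|T_{x_0}(x)\|_{L^1}\le1+L$ on $\cX$, so Lagrange interpolation bounds the coefficients of $T_{x_0}$. Since $T_{x_0}(x_0)=q(\cdot|x_0)$, we get
\begin{equation}\label{eq:modulus}
\|q(\cdot|x)-q(\cdot|x_0)\|_{L^1}\le C|x-x_0|^{s'}.
\end{equation}
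In particular, $\{q(\cdot|x):x\in\cX\}$ is compact in $L^1(\cY)$. Let $q_h(\cdot|x)$ be the histogram of $q(\cdot|x)$ on the bins of width $h$. Averaging over bins is a contraction of $L^1$ that converges strongly to the identity. By compactness, $\epsilon_h:=\sup_x\TV[q_h(\cdot|x),q(\cdot|x)]$ tends to zero with $h$.

Take $G$ from Lemma~\ref{lem:grid}. Suppose that each realization $g$ agrees with a member of $\overline{\cF}{}^{k,l}$ outside a set of volume at most $\zeta$, where $\zeta$ does not depend on $h$. For $\eta>0$, choose a network $f_g\in\cF^{k,l}$ with $\vol\{|f_g-g|>\eta\}\le\zeta+\eta$. Let $\xi$ be uniform on $[0,1)^t$ and $Z$ uniform on $[0,h)^m$, with $G,\xi,Z$ independent. For $\rho\in(0,1]$, define
\[
f_\theta(x)=f_G(\tilde x)+Z,\qquad\tilde x=(1-\rho)x+\rho\,\xi .
\]
This is a random member of $\cF^{k,l}$, since the change of input is absorbed by the first layer and $Z$ by the output bias.

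Fix any $x\in\cX$. The point $\tilde x$ lies in $[0,1)^t$, has density at most $\rho^{-t}$, and satisfies $|\tilde x-x|\le\rho$. So $|f_G(\tilde x)-G(\tilde x)|\le\eta$ except with probability at most $\rho^{-t}(\zeta+\eta)$. Shifting $Z$ by a vector of norm at most $\eta$ changes its law by at most $m\eta/h$ in total variation. Given $\tilde x$, the law of $G(\tilde x)+Z$ is within $e_V$ of $q_h(\cdot|\tilde x)$. Together with \eqref{eq:modulus}, these facts give
\[
\TV[\Law(f_\theta(x)),q(\cdot|x)]\le\rho^{-t}(\zeta+\eta)+\frac{m\eta}h+e_V+\epsilon_h+C\rho^{s'} .
\]
Neither $K$ nor $e_V$ depends on $h$. Letting $\eta\to0$ and then $h\to0$, we obtain
\begin{equation}\label{eq:final}
\cE(k,l)\le e_V+\rho^{-t}\zeta+C\rho^{s'} .
\end{equation}
It remains to choose the grid. We use Lemma~\ref{lem:network} with the $K$ of Lemma~\ref{lem:grid}, and take $k_0\ge8C_0$.

\paragraph{The case $s<t$} Put $\beta=s/(t-s)$ and $A=\lceil\beta(1+t/s')\rceil$. Let $j_0\ge0$ be the largest even integer with $8C_0V\le lk^2$, so that $V\ge c\,lk^2$. Part (b) of Lemma~\ref{lem:network} applies if $l\le8$, and part (c) if $l\ge9$. In both cases we may take $\zeta=C_0V^{-A}$. With $\rho=V^{-\beta/s'}$, \eqref{eq:final} gives $\cE(k,l)\le CV^{-\beta}\le C'(lk^2)^{-\beta}$.

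\paragraph{The case $s=t$} Take $A=1$, and let $j_0\ge0$ be the largest integer with $8C_0V\le lk$. Part (a) applies if $l\le8$, and part (c) if $l\ge9$, so $\zeta=0$. Letting $\rho\to0$ gives $\cE(k,l)\le C2^{-\sqrt V}\le C\exp(-c\sqrt{lk})$.

\paragraph{The case $s>t$} Take $A=1$ and $V=1$. Part (a) gives $\zeta=0$. Both $\rho$ and $e_V$ can be made arbitrarily small, so $\cE(k,l)=0$. \qed

\section{Proof of the Noise Dimension Theorem}\label{app:lower}

We use one fact about o-minimal structures: the image of a definable map $\bR^{e-1}\to\bR^e$ has a closure of Lebesgue measure zero. Indeed, definable maps do not increase dimension, taking the closure preserves dimension, and a definable subset of $\bR^e$ of dimension less than $e$ is a finite union of non-open cells, each of which is null \citep[Chapters 3 and 4]{dries1998}.

Write a point of an affine subspace of dimension at most $d$ as $\theta=\theta_0+Uz$, with $z\in\bR^d$. Collect $\theta_0$ and $U$ in a vector $u\in\bR^D$, where $D=W(d+1)$. Let $F(x;u,z)$ be the first coordinate of $f_{\theta_0+Uz}(x)$. This function is continuous and definable. An FGM with at most $d$ random parameters corresponds to a fixed $u$ and a random $z$.

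Split $\cX$ into $N=r^t$ equal cubes $Q_1,\dots,Q_N$, with $r$ to be chosen at the end. Put
\[
M=2D(d+1),\qquad\Lambda=\{1,\dots,N\}\times\{1,\dots,M\},\qquad\eta=1/(N^2M).
\]
For $\lambda=(i,j)\in\Lambda$, write $Q_\lambda=Q_i$. Given values $v\in(\frac12,\frac34)^\Lambda$ and $\delta>0$, say that $(u,z)$ \emph{hits} $\lambda$ if
\[
\vol\{x\in Q_\lambda:|F(x;u,z)-v_\lambda|\le\delta\}>\eta .
\]

\paragraph{Step 1: generic values are hard to hit} We claim that there are $v$ and $\delta\in(0,\frac18)$ such that, for all $1\le n\le D+1$ and all $u,z_1,\dots,z_n$,
\begin{equation}\label{eq:hits}
(u,z_1),\dots,(u,z_n)\text{ together hit at most }D+nd\text{ indices.}
\end{equation}
Fix $n$ and put $e=D+nd+1$. Fix distinct indices $\lambda_1,\dots,\lambda_e$ and a map $\pi:\{1,\dots,e\}\to\{1,\dots,n\}$. For $\mathbf x=(x^1,\dots,x^e)\in\prod_jQ_{\lambda_j}$, define
\[
\rho(\mathbf x,v)=\inf_{u,z_1,\dots,z_n}\ \max_{j\le e}\,\big|F(x^j;u,z_{\pi(j)})-v_{\lambda_j}\big| .
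\]
As an infimum of continuous functions, $\rho$ is Borel. For fixed $\mathbf x$, it vanishes only when $(v_{\lambda_j})_j$ lies in the closure of a definable image of $\bR^{e-1}$, which is a null set. By Fubini's theorem, for almost every $v$ we have $\rho(\mathbf x,v)>0$ for almost every $\mathbf x$. For such $v$ and all sufficiently small $\delta$,
\[
\vol\{\mathbf x:\rho(\mathbf x,v)\le\delta\}<\eta^e .
\]
If $(u,z_{\pi(j)})$ hit $\lambda_j$ for every $j$, this set would contain a product of $e$ sets, each of volume greater than $\eta$. That is impossible. There are finitely many choices of $n$, $(\lambda_j)$ and $\pi$, so a single pair $(v,\delta)$ works for all of them. This proves \eqref{eq:hits}.

\paragraph{Step 2: the target} For $w\in[\frac14,\frac34]$, let $\nu_w$ be the uniform density on $[w-\delta,w+\delta]\times[0,1]^{m-1}$. Fix a smooth function $\phi:\bR^t\to[0,1]$ that has compact support in $(0,1)^t$ and equals $1$ on $[\frac14,\frac34]^t$. Let $\phi_i$ be its rescaling to $Q_i$. With $a=c_1r^{-s}$ and $0<c_1\le1$, put
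\[
q(\cdot|x)=\nu_{1/4}+a\sum_{i=1}^N\phi_i(x)\Big(\frac1M\sum_{j=1}^M\nu_{v_{(i,j)}}-\nu_{1/4}\Big).
\]
The $\phi_i$ have disjoint supports, so each $q(\cdot|x)$ is a probability density. For the same reason, the derivatives of order $j$ of $x\mapsto q(\cdot|x)-\nu_{1/4}$ have $L^1$ norm at most $C(t,j)\,ar^j$. The Taylor remainder of degree $\lceil s\rceil-1$ at $x_0$ therefore has norm at most
\[
C(t,s)\,a\min\big\{(r|x-x_0|)^{\lceil s\rceil-1},(r|x-x_0|)^{\lceil s\rceil}\big\}\le C(t,s)\,c_1|x-x_0|^s .
\]
Hence $q\in\cH^s(L)$ for a suitable $c_1=c_1(t,s,L)$.

\paragraph{Step 3: discounting the deterministic parameters} Fix any $u$. As long as some $(u,z)$ hits at least $d+1$ indices that have not been hit before, select such a $z$. After $n$ selections, at least $n(d+1)$ indices have been hit. For $n=D+1$ this contradicts \eqref{eq:hits}, so the process stops after at most $D$ selections. Let $\Lambda_0$ be the set of indices hit by the selected points. By \eqref{eq:hits}, $\#\Lambda_0\le D+Dd=M/2$. By the stopping rule, every $(u,z)$ hits at most $d$ indices outside $\Lambda_0$.

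\paragraph{Step 4: a distinguishing event} Let
\[
E=\bigcup_{\lambda\notin\Lambda_0}Q_\lambda\times\{y:|y_1-v_\lambda|\le\delta\}.
\]
Each cube keeps at least $M/2$ of its indices, so $q(E)\ge2^{-t-1}a$. For every $z$, the inputs $x$ with $(x,f_{\theta_0+Uz}(x))\in E$ have volume at most
\[
\frac dN+NM\eta=\frac{d+1}N\le2d\,r^{-t}.
\]
Averaging over $z$ gives $p(E)\le2d\,r^{-t}$, whatever the law of $z$. Finally, choose $r=\lceil(2^{t+3}d/c_1)^{1/(t-s)}\rceil$. Then
\[
\TV[p,q]\ge2^{-t-1}c_1r^{-s}-2d\,r^{-t}\ge2^{-t-2}c_1r^{-s}\ge c\,d^{-s/(t-s)},
\]
where $c$ depends only on $t,s,L$. \qed

\end{document}
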